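# A GLOBALLY CONVERGENT NEWTON METHOD FOR MONOTONE COMPLEMENTARITY PROBLEMS WITH SUPERQUADRATIC CONVERGENCE UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract** Taji and Fukushima proved that a damped Newton method converges globally for strongly monotone complementarity problems, and quadratically when the solution is strictly complementary and the second derivative is Lipschitz continuous. We weaken their assumptions and raise the order. The proposed method converges to a solution of every solvable, continuously differentiable monotone problem. If the second derivative is Lipschitz continuous near the limit and a local error bound holds there, the method eventually evaluates the mapping and its Jacobian at one point per iteration. Its R-order is then at least the root $\tau_\rho>2$ of $\tau^{\rho+1}=2\tau^\rho+1$, where $\rho$ is the rank of a reduced Jacobian. The limit need not be isolated or strictly complementary. Under the same assumptions, monotonicity yields a second order above two, which depends only on the rank of a symmetric part of the Jacobian and on the number of degenerate indices. For strongly monotone problems of this smoothness, no deterministic or randomized method using the same information can guarantee an order above $\tau_\rho$.

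## 1. Introduction

Given a continuously differentiable mapping $F:R^n\to R^n$ with Jacobian $J$, the nonlinear complementarity problem asks for a point $x$ satisfying

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Optimality conditions of convex programs and many equilibrium models take this form with $F$ monotone on $R^n_+$, that is, $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y\ge0$.

Taji and Fukushima [14] combined Newton's method for (1) with a line search on a differentiable merit function. They proved global convergence when $F$ is strongly monotone and a parameter is small relative to the modulus [14, Theorem 2]. They proved quadratic convergence when, in addition, the second derivative is Lipschitz continuous and strict complementarity holds [14, Theorem 3].

These assumptions have since been relaxed. Solodov and Svaiter [12] obtained global convergence for solvable monotone problems. Dan, Yamashita and Fukushima [3] and Fischer [5] obtained superlinear or quadratic convergence to nonisolated solutions under error bound conditions. Lee and Wright [9] have recently extended this theory to Hölderian error bounds and Jacobians. Under a Lipschitzian error bound, the order established in these works is at most two. Recent optimal complexity bounds for monotone variational inequalities, such as [19], concern the global phase in high dimension and do not determine the local order.

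In one variable, reusing old derivative values raises the order of Newton's method to $1+\sqrt2$ (Traub [15]). Brent, Winograd and Wolfe [2] found the limits of such use of memory. In several variables, its benefit depends on the position of the earlier points [17]. Griewank, Schlenkrich and Walther [6] avoided assumptions on position for an adjoint Broyden method at a nonsingular root, with an order below two.

In this paper we exceed order two without additional evaluations per iteration and without any assumption on the position of the iterates. Theorem 1 gives global convergence for solvable monotone problems. Theorem 2, the main result, gives two superquadratic orders under a local error bound and a locally Lipschitz second derivative. One depends on the rank of a reduced Jacobian. The other can stay bounded away from two however large this rank is, because monotonicity forces part of the second derivative to vanish. Theorem 3 shows that the first order is optimal under the assumptions of [14].

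## 2. Residual function and reduced system

Throughout Sections 2 and 3, $F$ is continuously differentiable and monotone on $R^n_+$, and the solution set $S$ of (1) is nonempty. In particular, $v^TJ(x)v\ge0$ for all $x\ge0$ and all $v$. Norms are Euclidean or induced by Euclidean norms. The letters $C$ and $c$ denote positive constants that do not depend on the iteration and may change from line to line.

The residual

$$R(x)=\|\min(x,F(x))\|$$

is locally Lipschitz continuous and vanishes exactly on $S$. Our rate results use the following condition at a point $x^*\in S$.

**Assumption A** *Near $x^*$, the mapping $F$ has a Lipschitz continuous second derivative. There is $\kappa>0$ such that $\operatorname{dist}(x,S)\le\kappa R(x)$ for all $x\ge0$ near $x^*$.*

**Remark 1** The error bound holds if $F$ is strongly monotone with modulus $\mu$ (Pang [10]). Indeed, let $r=\min(x,F(x))$. The vectors $x-r$ and $F(x)-r$ are nonnegative and orthogonal, so $(x-r-x^*)^T(F(x)-r-F(x^*))\le0$. This gives $\mu\|x-x^*\|\le(1+L)R(x)$, where $L$ is a local Lipschitz constant of $F$.

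For $x\ge0$ with $t=R(x)>0$, put $w(z)=F(x)+J(x)(z-x)+t(z-x)$. This affine mapping is strongly monotone, so there is a unique $\bar x$ with

$$\bar x\ge0,\qquad w(\bar x)\ge0,\qquad \bar x^Tw(\bar x)=0. \tag{2}$$

The following property of this regularized Newton step is known; see [5, 9].

**Proposition 1** *Under Assumption A, $\|\bar x-x\|=O(t)$ and $R(\bar x)=O(t^2)$ as $x\to x^*$.*

**Proof.** Let $p$ be a point of $S$ nearest to $x$. Then $\|p-x\|\le\kappa t$, and so $F(p)-w(p)=O(t^2)$. By (1) and (2), $(\bar x-p)^T(F(p)-w(\bar x))\ge0$. Hence

$$t\|\bar x-p\|^2\le(\bar x-p)^T(w(\bar x)-w(p))\le(\bar x-p)^T(F(p)-w(p)).$$

This proves the first estimate. The second follows from $R(\bar x)\le\|F(\bar x)-w(\bar x)\|$. □

With a solution $x^*$ we associate the index sets

$$I=\{i\mid x_i^*>0\}\subset A=\{i\mid F_i(x^*)=0\}.$$

We regard $R^I\subset R^A\subset R^n$ as coordinate subspaces. The reduced system is $G(x)=0$, where $G:R^I\to R^A$ is the restriction of $F_A$. Its Jacobian at $x^*$ is $J_*=J_{AI}(x^*)$. We define

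$$\rho=\operatorname{rank}J_*,\qquad q=\operatorname{rank}\big(J_{II}(x^*)+J_{II}(x^*)^T\big),\qquad b=|A|-|I|. \tag{3}$$

Strict complementarity means $b=0$. If $F$ is strongly monotone, then $\rho=q=|I|$.

Let $N\subset R^I$ be the kernel of the symmetric matrix in (3), and let $P$ be the orthogonal projector onto $N$. Let $T$ be the second derivative of $G$ at $x^*$. For a symmetric bilinear mapping $B$, we write $Bv$ for the matrix $B[v,\cdot]$.

**Proposition 2** *If $F$ is twice continuously differentiable near $x^*$, then $PT[Pv,Pw]=0$ for all $v,w\in R^I$.*

**Proof.** Let $v\in N$. The function $x\mapsto v^TJ(x)v$ is nonnegative on a neighborhood of $x^*$ in $R^I$ and vanishes at $x^*$. Its derivative there is zero, so $v^TT[v,w]=0$ for all $w\in R^I$.

Thus the form $f(u,v,w)=u^TT[v,w]$ on $N$ is antisymmetric in its first two arguments and symmetric in its last two. It follows that $f(u,v,w)=-f(v,w,u)$. Applying this identity three times gives $f=-f$. □

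The next lemma replaces assumptions on the linear independence of steps. It is a form of the determinant estimate known as the elliptical potential lemma [1].

**Lemma 1** *Let $v_1,\dots,v_m$ have norm at most one and lie in a space of dimension at most $r$. For positive weights $w_1,\dots,w_m$, define*

$$g_i=\min_{\alpha}\Big(\Big\|v_i-\sum_{j<i}\alpha_jv_j\Big\|^2+\sum_{j<i}\alpha_j^2w_j^2+w_i^2\Big)^{1/2}. \tag{4}$$

*Then*

$$\prod_{i=1}^m g_i\le2^{m/2}\max_{|K|\le r}\prod_{j\notin K}w_j, \tag{5}$$

*where $K\subset\{1,\dots,m\}$. If a linear mapping $E$ satisfies $\|E\|\le C$ and $\|Ev_j\|\le Cw_j$ for $j<i$, then*

$$\|Ev_i\|+Cw_i\le C\sqrt{i+1}\,g_i. \tag{6}$$

**Proof.** Append to $v_i$ the $i$-th unit vector of $R^m$ multiplied by $w_i$. Then $g_i$ is the distance from the $i$-th extended vector to the span of its predecessors. Their Gram determinant gives

$$\prod_i(g_i/w_i)^2=\det(\mathrm{Id}+V^TV),$$

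where $V$ has columns $v_i/w_i$. The right side is the sum of the $2^m$ principal minors of $V^TV$, including the empty one. The minor indexed by $K$ vanishes if $|K|>r$. Otherwise it is at most $\prod_{j\in K}w_j^{-2}$ by Hadamard's inequality. This proves (5).

For (6), apply $E$ to $v_i=(v_i-\sum\alpha_jv_j)+\sum\alpha_jv_j$ with the minimizing $\alpha$, and use Cauchy's inequality. □

## 3. Algorithm

### 3.1. Modification of Newton method

The method first tries a Chebyshev step on an estimate of the reduced system, with the second derivative fitted to old Jacobians. Several ingredients have precedents:

- The index sets are estimated as in Facchinei, Fischer and Kanzow [4].
- Passing to a reduced system at a nonisolated, degenerate solution is an idea of [3].
- Truncating the rank of the Jacobian is studied by Zeng [18].
- Estimating higher derivatives from old data appears in Schnabel and Frank [11] and Welzel and Hauser [16].

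Suppose that $x^0,\dots,x^k$ have been generated and $0<t_k=R(x^k)\le1/4$. Put

$$I_k=\{i\mid x_i^k>\sqrt{t_k}\},\qquad A_k=\{i\mid F_i(x^k)\le\sqrt{t_k}\}.$$

The definition of $R$ gives $I_k\subset A_k$. Let $H_k$ be $J_{A_kI_k}(x^k)$ with its singular values not exceeding $\sqrt{t_k}$ replaced by zero. Let $N_k$ be spanned by the eigenvectors of $J_{I_kI_k}(x^k)+J_{I_kI_k}(x^k)^T$ whose eigenvalues do not exceed $\sqrt{t_k}$.

Write $s^j=x^{j+1}-x^j$. Call $j<k$ *usable* if $s^j\ne0$ and $x^j,x^{j+1}\in R^{I_k}$. Among symmetric bilinear mappings $B:R^{I_k}\times R^{I_k}\to R^{A_k}$, let $B_k$ be any solution of the convex problem

$$\begin{array}{ll}\text{minimize}&\displaystyle\max\Big\{\|B\|,\ \max_{j\text{ usable}}\frac{\|Bs^j-J_{A_kI_k}(x^{j+1})+J_{A_kI_k}(x^j)\|}{\|s^j\|^2}\Big\}\\[2mm] \text{subject to}&u^TB[v,w]=0\quad\text{for all }u,v,w\in N_k.\end{array} \tag{7}$$

The inner maximum is omitted if no index is usable. A solution exists because the objective is continuous and coercive and $B=0$ is feasible. The constraint reflects Proposition 2.

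Let $\tilde x^k$ be the projection of $x^k$ onto $R^{I_k}$. With $H_k^+$ denoting the Moore–Penrose inverse, set

$$p^k=-H_k^+\big(F(x^k)+J(x^k)(\tilde x^k-x^k)\big)_{A_k},\qquad z^k=\tilde x^k+p^k-\tfrac12H_k^+B_k[p^k,p^k]. \tag{8}$$

If $I_k$ is empty, this means $z^k=0$. We call a point $z$ *acceptable* if

$$z\ge0,\qquad\|z-x^k\|\le t_k^{3/4},\qquad R(z)\le t_k^{3/2}. \tag{9}$$

The safeguards are the solution $\bar x^k$ of (2) at $x=x^k$ and the extragradient step of Korpelevich [8], with backtracking as in Khobotov [7].

**Algorithm 1:**

> Choose $x^0\ge0$; $\Delta:=1/4$; $k:=0$
> **while** $t_k:=R(x^k)>0$ **do**
> &emsp;**if** $t_k\le\Delta$ and $z^k$ is acceptable **then**
> &emsp;&emsp;$x^{k+1}:=z^k$; $\Delta:=t_k/2$
> &emsp;**else if** $t_k\le\Delta$ and $\bar x^k$ is acceptable **then**
> &emsp;&emsp;$x^{k+1}:=\bar x^k$; $\Delta:=t_k/2$
> &emsp;**else**
> &emsp;&emsp;find the largest $\lambda_k\in\{1,\frac12,\frac14,\dots\}$ for which $y^k:=\max(0,x^k-\lambda_kF(x^k))$
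> &emsp;&emsp;&emsp;satisfies $\lambda_k\|F(x^k)-F(y^k)\|\le\frac12\|x^k-y^k\|$;
> &emsp;&emsp;$x^{k+1}:=\max(0,x^k-\lambda_kF(y^k))$
> &emsp;**endif**
> &emsp;$k:=k+1$
> **endwhile**

Steps of the first two kinds are called *fast*. The algorithm requires no problem constants and evaluates no second derivatives. If it stops, it has found a solution, so we consider only infinite sequences.

**Theorem 1** *Suppose that $F$ is continuously differentiable and monotone on $R^n_+$ and that (1) has a solution. Then, for every $x^0\ge0$, the sequence generated by Algorithm 1 converges to a solution of (1).*

**Proof.** Each backtracking is finite because $F$ is locally Lipschitz continuous. Fix $p\in S$. In an extragradient step, monotonicity gives $F(y^k)^T(y^k-p)\ge0$. The projection inequalities for $x^{k+1}$ and $y^k$ then yield

$$\begin{aligned}\|x^{k+1}-p\|^2&\le\|x^k-p\|^2-\|x^k-y^k\|^2-\|y^k-x^{k+1}\|^2\\&\qquad+2\lambda_k(F(x^k)-F(y^k))^T(x^{k+1}-y^k)\\&\le\|x^k-p\|^2-\tfrac34\|x^k-y^k\|^2.\end{aligned} \tag{10}$$

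From one fast step to the next, $t_k$ is at least halved. By (9), the fast steps therefore have finite total length. Hence $\|x^k-p\|$ converges for every $p\in S$, and $\{x^k\}$ is bounded.

If there are infinitely many fast steps, then $\liminf t_k=0$. Otherwise (10) gives $x^k-y^k\to0$. The iterates and trial points are bounded, so $\lambda_k$ is bounded away from zero. Since

$$\|x^k-y^k\|=\|\min(x^k,\lambda_kF(x^k))\|\ge\lambda_kt_k,$$

we obtain $t_k\to0$. In both cases some accumulation point $x^*$ belongs to $S$. Taking $p=x^*$ shows that $x^k\to x^*$. □

### 3.2. Rate of convergence

Put $e_k=\|x^k-x^*\|$. We say that the R-order is at least $\tau$ if $e_k\le\exp(-c\tau^k)$ for some $c>0$ and all large $k$. For $m\ge1$, let $\tau_m$ be the positive root of

$$\tau^{m+1}=2\tau^m+1.$$

Thus $\tau_1=1+\sqrt2$, $\tau_2\approx2.206$, $\tau_3\approx2.107$, and $2<\tau_m<2+2^{-m}$.

**Theorem 2** *In the setting of Theorem 1, suppose that the sequence is infinite and that Assumption A holds at its limit $x^*$. Define $\rho,q,b$ by (3). Then $\rho\ge1$, and the following statements hold.*

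*(a) For all large $k$, $x^{k+1}=z^k$. Thus each late iteration evaluates $F$ and $J$ at one new point and solves no complementarity subproblem. Moreover, $e_{k+1}=o(e_k^2)$.*

*(b) The R-order is at least $\tau_\rho$.*

*(c) With $M=3q+b+2$, we have $e_{k+M}=O\big(e_k^{2^M+1}\big)$. Hence the R-order is at least*

$$(2^M+1)^{1/M}\ge2+2^{-M}/M,$$

*whatever $n$ and $\rho$ are. If $q=b=0$, then $e_{k+1}=O(e_k^3)$.*

The proof needs two lemmas. Neither assumes that the reduced system has constant rank or an error bound of its own.

**Lemma 2** *Under the assumptions of Theorem 2, for all large $k$ we have*

$$I_k=I,\quad A_k=A,\quad H_k^+=J_*^++O(e_k),\quad e_{k+1}\le e_k/2,\quad x^{k+1}=z^k.$$

*Furthermore, $E_k=B_k-T$ satisfies*

$$\|E_k\|\le C,\qquad\|E_ks^j\|\le C\|s^j\|^2\ \ (j\text{ usable}),\qquad\|PE_k[P\cdot,P\cdot]\|\le Ce_k. \tag{11}$$

**Proof.** By Proposition 1, $\bar x^k$ is acceptable for all large $k$. There are infinitely many fast steps, since otherwise $\Delta$ would become constant while $t_k\to0$. After a fast step, $t_{k+1}\le t_k^{3/2}\le t_k/2=\Delta$. Hence all late steps are fast. Summing their lengths gives

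$$e_k\le3t_k^{3/4},\qquad e_{k+1}\le3t_k^{9/8}. \tag{12}$$

Since $t_k=O(e_k)$, we have $e_{k+1}=o(e_k)$. In particular, $e_k/2\le\|s^k\|\le3e_k/2$ for large $k$.

The quantities $x^k$, $F(x^k)$ and $J(x^k)$ are within $O(e_k)$ of their limits. By (12), $e_k=o(\sqrt{t_k})$, while $\sqrt{t_k}\to0$. Therefore eventually $I_k=I$, $A_k=A$, $\operatorname{rank}H_k=\rho$ and $\dim N_k=\dim N$. Also $H_k=J_*+O(e_k)$, because the discarded singular values are $O(e_k)$.

The Moore–Penrose inverse is locally Lipschitz continuous on matrices of fixed rank. So is the spectral projector of a symmetric matrix for a separated group of eigenvalues [13]. Writing $P_k$ for the projector onto $N_k$, we obtain

$$H_k^+=J_*^++O(e_k),\qquad P_k=P+O(e_k).$$

The mapping $T_k=T-P_kT[P_k\cdot,P_k\cdot]$ is feasible in (7), and $T_k-T=O(e_k)$ by Proposition 2. For large usable $j$,

$$J_{AI}(x^{j+1})-J_{AI}(x^j)=Ts^j+O(\|s^j\|^2),\qquad e_k\le e_j\le2\|s^j\|.$$

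The finitely many earlier indices contribute bounded terms to (7). Thus the objective at $T_k$, and hence at $B_k$, is bounded independently of $k$. This proves the first two estimates in (11). The third follows from $P_kB_k[P_k\cdot,P_k\cdot]=0$, $P_k-P=O(e_k)$ and Proposition 2.

It remains to show that $z^k$ is accepted. Put $h=\tilde x^k-x^*$. The vector multiplied by $-H_k^+$ in the definition of $p^k$ equals $J_*h+O(e_k^2)$. Hence

$$z^k-x^*=h-J_*^+J_*h+O(e_k^2).$$

It follows that $\|z^k-x^k\|=O(e_k)$ and $G(z^k)=O(e_k^2)$. For large $k$ we have $z^k_I>0$, and $F_i(z^k)>0$ for $i\notin A$. Therefore $z^k\ge0$ and $R(z^k)\le\|G(z^k)\|=O(e_k^2)$.

Suppose that $z^k$ is rejected infinitely often. At each late rejection $x^{k+1}=\bar x^k$, so Proposition 1 and (12) give

$$e_k\le\|\bar x^k-x^k\|+e_{k+1}=O(t_k).$$

Along these iterations, $\|z^k-x^k\|=O(t_k)$ and $R(z^k)=O(t_k^2)$. Then $z^k$ eventually satisfies (9), a contradiction. □

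If $\rho=0$, Lemma 2 would give $H_k=0$ and eventually $x^{k+1}=x^k$, contrary to (9). Thus $\rho\ge1$. Let $V$ be the range of $J_*^+$, which has dimension $\rho$.

**Lemma 3** *Under the assumptions of Theorem 2, $\operatorname{dist}(s^k,V)=O(e_k^2)$ and*

$$x^{k+1}-x^*=-\tfrac12J_*^+E_k[s^k,s^k]+O(e_k^3). \tag{13}$$

**Proof.** For large $k$ we have $x^k\in R^I$, $p^k=-H_k^+G(x^k)$ and $s^k=p^k+O(e_k^2)$. By (8), $s^k$ is the image under $H_k^+$ of a vector of size $O(e_k)$. Since $H_k^+=J_*^++O(e_k)$, the first assertion follows. The definition of $H_k$ also gives $H_k^+J_{AI}(x^k)s^k=s^k$. Taylor's formula now yields

$$\begin{aligned}H_k^+G(x^{k+1})&=-p^k+s^k+\tfrac12H_k^+T[s^k,s^k]+O(e_k^3)\\&=-\tfrac12J_*^+E_k[s^k,s^k]+O(e_k^3).\end{aligned} \tag{14}$$

On the other hand, $x^{k+1}-x^*=-\sum_{j>k}s^j$ is within $O(e_{k+1}^2)$ of $V$. As $J_*^+J_*$ is the projector onto $V$,

$$H_k^+G(x^{k+1})=J_*^+J_*(x^{k+1}-x^*)+O(e_ke_{k+1})=x^{k+1}-x^*+O(e_ke_{k+1}).$$

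Comparison with (14) gives first $e_{k+1}=O(e_k^2)$, and then (13). □

**Proof of Theorem 2.** Discard finitely many iterates and renumber, so that the preceding conclusions hold from $k=0$, with $x^k\in R^I$ and $e_0\le1$. Put

$$d^k=s^k/\|s^k\|,\qquad\eta_k=e_{k+1}/e_k^2.$$

By (11) and (13),

$$\eta_k\le C(\|E_kd^k\|+e_k)\le C,\qquad\|E_kd^j\|\le Ce_j\quad(0\le j<k). \tag{15}$$

*(a)* In view of Lemma 2, it suffices to show that $E_kd^k\to0$. Every subsequence has a further subsequence on which $d^k$ converges. For consecutive indices $j<k$ of the latter,

$$\|E_kd^k\|\le C\|d^k-d^j\|+Ce_j\to0.$$

*(b)* Let $v_j$ be the projection of $d^j$ onto $V$. By Lemma 3, $\|d^j-v_j\|\le Ce_j$, and hence $\|E_kv_j\|\le Ce_j$ for $j<k$. Apply Lemma 1 to $v_0,\dots,v_k$ with the decreasing weights $e_0,\dots,e_k$. From (6) and (15), $\eta_j\le C\sqrt{j+2}\,g_j$. Thus (5) gives, for $k\ge\rho$,

$$\frac{e_{k+1}}{e_0\prod_{j=0}^ke_j}=\prod_{j=0}^k\eta_j\le\big(C\sqrt{k+2}\big)^{k+1}\prod_{j=0}^{k-\rho}e_j.$$

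The sums $\sigma_k=\sum_{j=0}^k\log(1/e_j)$ therefore satisfy

$$\sigma_{k+1}\ge2\sigma_k+\sigma_{k-\rho}-O(k\log k).$$

Since $e_j\le2^{-j}$, we also have $\sigma_k\ge ck^2$. Consequently, for all large $k$, the numbers $Z_k=\sigma_k-k^{3/2}$ are positive and satisfy $Z_{k+1}\ge2Z_k+Z_{k-\rho}$. Induction gives $Z_k\ge c\tau_\rho^k$ for large $k$. Finally,

$$\log(1/e_{k+1})\ge Z_{k+1}-Z_k\ge Z_k\ge c\tau_\rho^k.$$

*(c)* If $q=b=0$, then $P$ is the identity on $R^A$. Hence $E_k=O(e_k)$ by (11), and (13) gives cubic convergence.

In general, fix $k$ and put $\delta=e_k$ and $m=M-1$. To shorten the notation, we write the index $i$ for $k+i$. The constants below do not depend on $k$. We first estimate how far the steps are from a fixed space of dimension at most $q+b$, and then apply Lemma 1 in that space.

Apply Lemma 1 to the vectors $d^i-Pd^i$, $0\le i<m$, with all weights equal to $\delta$. They lie in a space of dimension $q$. Hence the numbers $\gamma_i=g_i^2/\delta$ satisfy

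$$\gamma_i\ge\delta,\qquad\prod_{i=0}^{m-1}\gamma_i\le C\delta^{m-2q}. \tag{16}$$

Take the minimizing $\alpha$ in (4), and put $a=\sum_{0\le j<i}\alpha_jd^j$ and $h=d^i-a$. Using (15) and $g_i\ge\delta$, we get

$$\|h\|\le Cg_i/\delta,\qquad\|h-Ph\|\le g_i,\qquad\|E_ia\|\le Cg_i.$$

Symmetry of $E_i$ gives

$$E_i[d^i,d^i]=E_i[Ph,Ph]+E_i[h-Ph,h+Ph]+E_i[a,d^i+h].$$

We apply $P$ and use the last estimate in (11) on the first term. This yields

$$\|PE_i[d^i,d^i]\|\le C\delta(g_i/\delta)^2+Cg_i^2/\delta\le C\gamma_i. \tag{17}$$

Let $L$ be the image under $J_*^+$ of the orthogonal complement of $N$ in $R^A$. Then $\dim L\le q+b$. By (13) and (17), $x^{i+1}-x^*$ is within $Ce_i^2\gamma_i$ of $L$. Moreover, $s^{i+1}=-(x^{i+1}-x^*)+O(e_i^4)$ and $\|s^{i+1}\|\ge e_{i+1}/2$. Thus, for $1\le i\le m$,

$$\operatorname{dist}(d^i,L)\le C\theta_i,\qquad\text{where }\theta_i=\gamma_{i-1}/\eta_{i-1}\ge c\delta.$$

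Let $v_i$ now be the projection of $d^i$ onto $L$. By (15), $\|E_iv_j\|\le C\theta_j$ for $1\le j<i$, and $\eta_i\le C(\|E_iv_i\|+\theta_i)$. Lemma 1 with weights $\theta_1,\dots,\theta_m$ gives

$$\prod_{i=1}^m\eta_i\le C\delta^{-(q+b)}\prod_{i=1}^m\theta_i.$$

Together with (16), this implies

$$\prod_{i=1}^m\eta_i\eta_{i-1}\le C\delta^{m-3q-b}=C\delta.$$

The exponent of $\eta_i$ in this product is at most $2^{m-i}$, and the $\eta_i$ are bounded. Therefore

$$e_{m+1}=\delta^{2^{m+1}}\prod_{i=0}^m\eta_i^{2^{m-i}}\le C\delta^{2^{m+1}+1}.$$

In the original indices, this is $e_{k+M}\le Ce_k^{2^M+1}$. Iterating gives the stated R-order. Its lower estimate follows from $(1+y)^{1/M}\ge1+y/(2M)$ for $0\le y\le1$. □

**Remark 2** By Remark 1, Theorems 1 and 2 apply to all the strongly monotone problems covered by [14, Theorems 2 and 3], respectively. For those problems they remove strict complementarity and the parameter restriction. They also replace quadratic convergence by $e_{k+1}=o(e_k^2)$ with R-order at least $\tau_{|I|}$. A global guarantee like Theorem 1 is already available for other methods [12]; the advance is the rate.

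## 4. Optimality of the order

In this section, a *method* chooses at stage $k$ an evaluation point $x^k$ and an approximate solution $\hat x^k$, which may coincide. Both are Borel functions of the earlier answers $(F(x^j),J(x^j))$, $j<k$, and of a random seed independent of $F$. Memory and arithmetic are unrestricted.

As in the scalar argument of [2], we use perturbations that move the solution without changing earlier answers. Here they are drawn from a distribution that does not depend on the method.

**Theorem 3** *Let $1\le m\le n$. There is a random mapping $F:R^n\to R^n$ with the following properties.*

*(a) Every realization is strongly monotone and of class $C^3$, with bounded derivatives of orders one to three. Its solution $x^*$ is strictly complementary and has exactly $m$ positive components.*

*(b) For every method, with probability one there is $C<\infty$ such that $\|\hat x^k-x^*\|\ge\exp(-C\tau_m^k)$ for all $k\ge1$.*

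We first record a fact about adaptive measurements.

**Lemma 4** *Suppose that finitely many real affine functions are evaluated in succession at a point $p$ of a Euclidean affine space, each chosen in a Borel way from the preceding values. Let $w(p)$ be a Borel function of all the values, such that each chosen function is constant along $w(p)$. Then the mappings $\Phi_t(p)=p+tw(p)$ satisfy $\Phi_t\Phi_{t'}=\Phi_{t+t'}$ and preserve Lebesgue measure.*

**Proof.** The points $p$ and $\Phi_t(p)$ produce the same values, which proves the first assertion. For the second, use induction on the dimension. If all the chosen functions are constant, then $w$ is constant and $\Phi_t$ is a translation. Otherwise the first nonconstant function is the same for every $p$. Each of its level hyperplanes is invariant under $\Phi_t$. Apply the induction hypothesis on these hyperplanes, followed by Fubini's theorem. □

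**Proof of Theorem 3.** Define a nonincreasing sequence by

$$\varepsilon_0=\dots=\varepsilon_m=\tfrac12,\qquad\varepsilon_{k+1}=4^{-k}\varepsilon_k^2\varepsilon_{k-m}\quad(k\ge m). \tag{18}$$

The quantity $\max_{j\le k}\tau_m^{-j}\log(1/\varepsilon_j)$ increases by at most $k\tau_m^{-k-1}\log4$ when $k$ increases by one. Hence $\varepsilon_k\ge\exp(-C\tau_m^k)$.

*Construction.* Let $K\subset R^m$ be the closed ball of radius $1/2$ about $\mathbf 1=(1,\dots,1)^T$. Put $r_i=\varepsilon_i/2$, and let $\Gamma_i$ be a maximal $r_i/4$-separated subset of $K$. Every point of $K$ is within $r_i/4$ of $\Gamma_i$. The number of points of $\Gamma_i$ in any ball of radius $r_i$ is bounded in terms of $m$ alone.

Choose a smooth function $\varphi$ supported in $\|\xi\|<1$ and equal to one on $\|\xi\|\le3/4$. Let $\mathcal P$ be the space of polynomial mappings $R^m\to R^m$ of degree at most two, with the Euclidean norm on coefficients. Draw $p_{i,a}$ independently and uniformly from its unit ball, and set

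$$h(u)=\theta\sum_{i\ge0}2^{-i}r_i^3\sum_{a\in\Gamma_i}(\varphi p_{i,a})\Big(\frac{u-a}{r_i}\Big).$$

The series and its derivatives up to order three converge uniformly and are bounded by $C\theta$. Fix $\theta>0$ so small that, for every draw, $\|h\|\le1/2$, $\|Dh\|\le1/3$, and each single term of level $i$ has norm at most $r_i/6$. Define

$$G(u)=u-\mathbf1+h(u),\qquad F(x)=\big(G(x_1,\dots,x_m),\,x_{m+1}+1,\dots,x_n+1\big).$$

Both mappings are strongly monotone with modulus $2/3$. By the contraction principle, $G$ has a unique zero $z$, and $z\in K$. The solution of (1) is $x^*=(z,0)$, which proves (a).

*Reduction to one stage.* Fix the seed. Precede the method by $l\ge m$ evaluations at the origin, and renumber the stages. Let $u^j$ consist of the first $m$ components of $x^j$.

For $j\le l$, let $\Pi_j$ be the hyperplane $u_1=0$. For $j>l$, choose in a Borel way a hyperplane $\Pi_j$ containing $u^{j-m+1},\dots,u^j$. Let $\mathcal G_k$ be the event that

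$$\operatorname{dist}(z,\Pi_j)\ge\varepsilon_j\qquad(1\le j\le k).$$

The event $\mathcal G_l$ is certain. We claim that, for $k\ge l$ and any hyperplane $\Pi$ determined in a Borel way by the first $k$ answers,

$$\Pr\big(\mathcal G_k\text{ and }\operatorname{dist}(z,\Pi)<\varepsilon_{k+1}\big)\le C2^{-k}, \tag{19}$$

where $C$ depends only on the construction.

Granting this, apply (19) to $\Pi_{k+1}$ and to the hyperplane $u_1=\hat x_1^{k+1}$, and sum over $k\ge l$. In the original numbering, with probability at least $1-C2^{-l}$ we have $\|\hat x^k-x^*\|\ge\varepsilon_{k+l}$ for all $k$. Letting $l\to\infty$ proves (b).

*Proof of (19).* Put $i=k-m$. For $a\in\Gamma_i$, let $\mathcal B_a$ be the part of the event in (19) on which $\|z-a\|\le r_i/4$. Condition on all the polynomials except $p=p_{i,a}$. The first $k$ answers are then adaptively chosen affine functions of $p$.

Let $\ell$ be an affine function with unit gradient that vanishes on $\Pi_k$, and let $v$ be a unit normal of $\Pi$. If some $u^j$ with $j\le i$ satisfies $\|u^j-a\|<r_i$, put $w(p)=0$. Otherwise let $w(p)$ be the polynomial

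$$\xi\mapsto\Lambda^{-1}\ell(a+r_i\xi)^2v,$$

where $\Lambda$ normalizes it to have norm one. Note that $\Lambda\le C(|\ell(a)|+r_i)^2$.

In the second case, replacing $p$ by $p+tw(p)$ adds to $G$ the mapping

$$u\mapsto t\,\theta\,2^{-i}r_i^3\Lambda^{-1}\varphi\Big(\frac{u-a}{r_i}\Big)\ell(u)^2v.$$

This mapping and its Jacobian vanish at $u^1,\dots,u^i$ because of $\varphi$, and at $u^{i+1},\dots,u^k$ because of $\ell^2$. Thus Lemma 4 applies. On $\mathcal B_a$ the second case always occurs, since $\|u^j-z\|\ge\varepsilon_j\ge2r_i$ for $j\le i$.

Suppose that $p$ and $\Phi_t(p)$ both belong to $\mathcal B_a$, with zeros $z$ and $z'$. They give the same answers and hence the same hyperplanes. For the mapping $G$ belonging to $p$,

$$G(z)=0,\qquad G(z')=-\beta v,\qquad\beta=t\,\theta\,2^{-i}r_i^3\Lambda^{-1}\ell(z')^2.$$

Hence $\|z'-z\|\le\frac32|\beta|$. Both zeros are within $\varepsilon_{k+1}$ of $\Pi$, so

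$$2\varepsilon_{k+1}\ge|v^T(z'-z)|\ge|\beta|-\tfrac13\|z'-z\|\ge\tfrac12|\beta|.$$

On the other hand, $|\ell(z')|\ge\varepsilon_k$, $|\ell(a)|\le|\ell(z')|+r_i$ and $\varepsilon_k\le2r_i$. These give $\ell(z')^2/\Lambda\ge c\,\varepsilon_k^2/r_i^2$. By (18),

$$|\beta|\ge c|t|2^{-k}\varepsilon_k^2\varepsilon_{k-m}=c|t|2^k\varepsilon_{k+1}.$$

We conclude that $|t|\le\sigma:=C2^{-k}$.

The sets $\Phi_{2\sigma j}(\mathcal B_a)$, for integers $0\le j\le1/(2\sigma)$, are therefore disjoint. They have equal volume and lie in the ball of radius two in $\mathcal P$. Thus the conditional probability of $\mathcal B_a$ is at most $C2^{-k}$.

Finally, varying $p$ in the unit ball changes $G$ by at most $r_i/3$, and hence changes $z$ by at most $r_i/2$. If the conditioned event $\mathcal B_a$ is nonempty, then $\|z-a\|\le r_i$ for every such $p$. Removing the conditioning gives

$$\Pr(\mathcal B_a)\le C2^{-k}\Pr(\|z-a\|\le r_i).$$

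The events $\mathcal B_a$ cover the event in (19), and boundedly many $a\in\Gamma_i$ are within $r_i$ of $z$. Summing over $a$ proves (19). □

**Remark 3** Algorithm 1 makes only finitely many evaluations beyond one per iteration. Theorems 2(b) and 3 therefore show that $\tau_m$ is exactly the best R-order per evaluation of $(F,J)$ for strongly monotone problems with a locally Lipschitz second derivative and $m$ positive solution components.

**Remark 4** Consider the solvable monotone problems, in all dimensions, that satisfy Assumption A and $q+b\le m$ at every solution. By Theorems 2(c) and 3, the best R-order that can be guaranteed on this class lies between

$$2+\frac{2^{-(3m+2)}}{3m+2}\qquad\text{and}\qquad2+2^{-m}.$$

It is thus $2+2^{-\Theta(m)}$.

## 5. Concluding remarks

Under Assumption A, the Jacobians that a Newton method has already computed suffice for superquadratic convergence, even at a nonisolated and degenerate solution of a monotone problem.

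The results are asymptotic and count evaluations of $(F,J)$. They do not count the cost of (7), which grows with the number of stored Jacobians. The constants depend on the problem and on the generated sequence, and the gain over order two is small when both $\rho$ and $q+b$ are large. We have not tested the method numerically.

Two questions are not settled here: the exact order in Remark 4, and the best order for mappings smoother than $C^3$, to which Theorem 3 does not apply.
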